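\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}

\title{A short error analysis for active learning of tree tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the bound of Haberstich, Nouy and Perrin on the expected error of a tree tensor network learned by principal component analysis and optimal least-squares. We write the error as a telescoping sum over the tree and bound each term directly. The proof requires no singular value decomposition, no auxiliary lemma and no recursion. It yields constants that are smaller by a factor exponential in the level of each node. Changing one parameter in it gives the best exponential rate in the depth that its two assumptions allow.
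\end{abstract}

\noindent\textbf{Keywords:} tree tensor networks, weighted least-squares, principal component analysis, quasi-optimality

\section{Introduction}

When a function $u$ of many variables is expensive to evaluate, one tries to replace it by an approximation built from few evaluations. Tree tensor networks \cite{Hackbusch} are well suited to this task. They are described by a hierarchy of small subspaces, one for each node of a tree over the variables, and these subspaces can be computed one at a time.

When orthogonal projections are available, higher-order singular value decompositions provide such subspaces together with quasi-optimal error bounds \cite{DeLathauwer,Grasedyck}. See \cite{Leys} for a recent randomized variant. With only samples or sketches of $u$, one typically works with oblique projections, and errors can be amplified from node to node. This effect is studied in \cite{Qin} for cross approximation, in \cite{Bucci} for Nystr\"om approximation, and in \cite{Nouy} for principal component analysis (PCA) combined with interpolation. In \cite{HNP}, Haberstich, Nouy and Perrin combine the scheme of \cite{Nouy} with a boosted version \cite{Boosted} of optimal weighted least-squares \cite{CohenMigliorati}. Their main result, \cite[Theorem 3.3]{HNP}, bounds the expected error by the truncation and discretization errors of $u$.

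Theirs is the only proof of this result that we know. It passes through four intermediate statements: stability of the projections, obtained from a possibly infinite separated expansion of $u$ and a Pythagorean argument; quasi-optimality of approximate principal subspaces; an inequality proved by recursion over the sons of a node; and an error bound proved by recursion over the tree.

In this work we prove the theorem directly, in less than a page. Integration over the inactive variables replaces the expansion of $u$. The stability lemma is dropped, because a stability constant has to be paid only once and not at each level, so that the triangle inequality suffices. A count of Fourier coefficients and a telescoping identity replace the two recursions. The elementary estimates that we keep from earlier work are identified in Remark \ref{rem:credit}.

Section \ref{sec:proj} introduces the notation and the projections. Section \ref{sec:learning} recalls the algorithm and states the error bound. Section \ref{sec:depth}, which is a complement, examines the dependence on the depth. All proofs are in Appendix \ref{app:proofs}.

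\section{Ranks and projections of multivariate functions}\label{sec:proj}

Let $D=\{1,\dots,d\}$ with $d\ge2$, and let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product probability measure on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d\subset\mathbb R^d$. For $\alpha\subset D$, we set $\alpha^c=D\setminus\alpha$, $x_\alpha=(x_\nu)_{\nu\in\alpha}$ and $\mu_\alpha=\bigotimes_{\nu\in\alpha}\mu_\nu$. The norm and inner product of each space $L^2_{\mu_\alpha}$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. Since functions are evaluated at points, we work with measurable representatives defined everywhere.

\subsection{Best approximation with given $\alpha$-rank}

For $\emptyset\ne\alpha\subsetneq D$, we write $\rank_\alpha(v)\le r$ if
\begin{equation}\label{eq:rank}
v(x)=\sum_{k=1}^r f_k(x_\alpha)g_k(x_{\alpha^c}),\qquad f_k\in L^2_{\mu_\alpha},\quad g_k\in L^2_{\mu_{\alpha^c}}.
\end{equation}
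The truncation error of $w\in L^2_\mu$ is
\[
e^\alpha_r(w)=\inf\{\|w-v\|:\rank_\alpha(v)\le r\}.
\]
An operator on functions of $x_\alpha$ acts on a function $w$ of $x$ through the sections $w(\cdot,x_{\alpha^c})$, and we denote this extension by a calligraphic letter. If $P_W$ is the orthogonal projection onto a finite-dimensional space $W\subset L^2_{\mu_\alpha}$, then $\cP_W$ is the orthogonal projection onto $W\otimes L^2_{\mu_{\alpha^c}}$.

An $\alpha$-principal subspace of $w$ minimizes $\|w-\cP_Ww\|$ among spaces $W$ of dimension $r$. The minimum equals $e^\alpha_r(w)$, since the functions \eqref{eq:rank} form the union of the corresponding spaces $W\otimes L^2_{\mu_{\alpha^c}}$. We need this notion only to compare our statement with that of \cite{HNP}.

\subsection{Sample-based projections}

Let $V_\alpha\subset L^2_{\mu_\alpha}$ be a finite-dimensional space, possibly random. We consider random linear maps
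\[
Q_\alpha f=\sum_{i=1}^{z_\alpha}f(x_\alpha^i)\,\psi_i,\qquad \psi_i\in V_\alpha,
\]
where all objects depend measurably on the random samples. Every weighted least-squares projection has this form. We assume that there is a constant $\gamma\ge0$ such that
\begin{equation}\label{eq:A}\tag{A}
\E\|f-Q_\alpha f\|^2\le(1+\gamma)\,\E\|f-P_{V_\alpha}f\|^2
\quad\text{for every deterministic } f\in L^2_{\mu_\alpha}.
\end{equation}

\begin{remark}
Property \eqref{eq:A} is inequality (11) of \cite{HNP}. It is assumed in Lemma 2.1 there, and hence in Theorem 3.3. It comes from the following result \cite[Theorem 3.9]{Boosted}. Let $V_\alpha$ be a fixed space of dimension $m$, let $0<\delta,\eta<1$, and let
\[
n\ge \frac{m\log(2m/\eta)}{(1+\delta)\log(1+\delta)-\delta}.
\]
The boosted projection with $M$ candidate samples of size $n$, stability threshold $\delta$ and at least $n_{\min}$ retained points satisfies \eqref{eq:A} with $\gamma=\frac{n}{n_{\min}}M(1-\delta)^{-1}(1-\eta^M)^{-1}$. For a random space, one conditions on $V_\alpha$. Our proofs use nothing else about the sampling.
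\end{remark}

\section{Learning a tree tensor network}\label{sec:learning}

\subsection{Dimension tree}

Let $T$ be a tree of non-empty subsets of $D$ with root $D$. Its set of leaves is $\cL(T)=\{\{1\},\dots,\{d\}\}$, and every other node $\alpha$ is partitioned by its set of sons $S(\alpha)$, with $\#S(\alpha)\ge2$. For a leaf, $S(\alpha)=\emptyset$. The level $l(\alpha)$ is the distance from $\alpha$ to the root, and $L=\max_{\alpha\in T}l(\alpha)$ is the depth.

\subsection{The algorithm}

Fix $u\in L^2_\mu$, ranks $r=(r_\alpha)_{\alpha\in T\setminus\{D\}}$, and a finite-dimensional space $V_\alpha\subset L^2_{\mu_\alpha}$ for each leaf $\alpha$. The discretization error at a leaf is
\[
e^{\alpha,dis}(u)=\|u-\cP_{V_\alpha}u\|.
\]
The algorithm of \cite{HNP} visits each node after its sons. At a node $\alpha\notin\cL(T)$, it first sets
\[
V_\alpha=\bigotimes_{\beta\in S(\alpha)}\hU_\beta .
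\]
At every node, it draws a projection $Q_\alpha$ onto $V_\alpha$. If $\alpha\ne D$, it then computes a space $\hU_\alpha\subset V_\alpha$ of dimension $r_\alpha$ by empirical PCA of random sections of $\cQ_\alpha u$. The output is $u^\star=\cQ_Du$.

\subsection{Error analysis}

The only information that we use about the empirical PCA is that
\begin{equation}\label{eq:B}\tag{B}
\E\|\cQ_\alpha u-\cP_{\hU_\alpha}\cQ_\alpha u\|^2\le C_2\,\E\big(e^\alpha_{r_\alpha}(\cQ_\alpha u)^2\big)
\end{equation}
for a constant $C_2\ge0$. Assumption (17) of \cite{HNP} is the same inequality conditionally on $\cQ_\alpha u$, so it implies \eqref{eq:B}. The following theorem is proved in Appendix \ref{app:main}.

\begin{theorem}\label{th:main}
Suppose that \eqref{eq:A} holds for all $\alpha\in T$ and that \eqref{eq:B} holds for all $\alpha\in T\setminus\{D\}$. With $C_1=2(1+\gamma)$,
\begin{equation}\label{eq:main}
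\E\|u-u^\star\|^2\le 2C_1C_2\sum_{\alpha\in T\setminus\{D\}}C_1^{l(\alpha)}e^\alpha_{r_\alpha}(u)^2
+\frac12\sum_{\alpha\in\cL(T)}C_1^{l(\alpha)+1}e^{\alpha,dis}(u)^2 .
\end{equation}
\end{theorem}

Multiply the terms of the first sum by $2^{l(\alpha)-1}\ge1$ and those of the second by $2^{l(\alpha)+1}$. This gives the weaker bound
\begin{equation}\label{eq:HNP}
\E\|u-u^\star\|^2\le C_1C_2\sum_{\alpha\in T\setminus\{D\}}(2C_1)^{l(\alpha)}e^\alpha_{r_\alpha}(u)^2
+\frac12\sum_{\alpha\in\cL(T)}(2C_1)^{l(\alpha)+1}e^{\alpha,dis}(u)^2,
\end{equation}
which is exactly the conclusion of \cite[Theorem 3.3]{HNP}.

\begin{remark}
The ranks are deterministic, as is implicit in the right-hand side of \eqref{eq:HNP}. However, inequality \eqref{eq:apost} in the proof uses only \eqref{eq:A} and remains valid when the dimensions of the $\hU_\alpha$ are chosen adaptively. It implies \cite[Lemma 3.2]{HNP}.
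\end{remark}

\begin{remark}\label{rem:credit}
Three estimates in the proof are not new. The splitting \eqref{eq:triangle} and the use of $\cQ_\alpha v$ as a low-rank competitor for $\cQ_\alpha u$ appear in \cite{HNP}. Inequality \eqref{eq:sons}, also used there, is classical, and counting coefficients to prove it goes back to \cite{DeLathauwer}. We prove all three where they occur.
\end{remark}

\section{Dependence on the depth}\label{sec:depth}

The loss per level is $4(1+\gamma)$ in \eqref{eq:HNP} and $2(1+\gamma)$ in \eqref{eq:main}. Another choice of weights in the telescoping sum reduces it to $1+\gamma$.

\begin{proposition}\label{prop:upper}
Under the assumptions of Theorem \ref{th:main},
\[
\E\|u-u^\star\|^2\le 12LC_2\sum_{\alpha\in T\setminus\{D\}}(1+\gamma)^{l(\alpha)+1}e^\alpha_{r_\alpha}(u)^2
+3\sum_{\alpha\in\cL(T)}(1+\gamma)^{l(\alpha)+1}e^{\alpha,dis}(u)^2 .
\]
\end{proposition}

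Let $e_T(u)$ be the distance from $u$ to the set of tree tensor networks $v\in\bigotimes_{\alpha\in\cL(T)}V_\alpha$ with $\rank_\alpha(v)\le r_\alpha$ for all $\alpha\in T\setminus\{D\}$. Each truncation or discretization error is at most $e_T(u)$, and $\#T\le2d-1$. Hence
\[
\E\|u-u^\star\|^2\le(24LC_2+3)\,d\,(1+\gamma)^{L+1}e_T(u)^2 .
\]
No argument based only on \eqref{eq:A} and \eqref{eq:B} can lower the base $1+\gamma$ for all trees.

\begin{proposition}\label{prop:lower}
Let $\gamma\ge0$, $d\ge2$ and $C<(1+\gamma)^{d-1}$. On the linear tree, which has depth $L=d-1$, there are a measure, a function $u$, ranks, spaces and projections that satisfy \eqref{eq:A}, and \eqref{eq:B} with $C_2=1$, and for which $\|u-u^\star\|^2>C\,e_T(u)^2$.
\end{proposition}

\section{Conclusions}

The error bound of \cite{HNP} follows from \eqref{eq:A} and \eqref{eq:B} by a single summation over the tree. Its authors found it pessimistic in experiments and left open whether some functions attain it. Proposition \ref{prop:upper} shows that, for every function, a factor $4^{l(\alpha)}$ in its coefficients can be traded for a factor linear in the depth. The projections in Proposition \ref{prop:lower} are chosen adversarially, so a slower growth for boosted least-squares remains possible. Proving it would require more information than \eqref{eq:A} and \eqref{eq:B}.

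\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{proof}
Set $a_\alpha=\E\|u-\cQ_\alpha u\|^2$ and, for $\alpha\ne D$, $b_\alpha=\E\|\cQ_\alpha u-\cP_{\hU_\alpha}\cQ_\alpha u\|^2$. For a deterministic $w\in L^2_\mu$, apply \eqref{eq:A} to almost every section $w(\cdot,x_{\alpha^c})$ and integrate over $x_{\alpha^c}$. By Tonelli's theorem,
\begin{equation}\label{eq:sections}
\E\|w-\cQ_\alpha w\|^2\le(1+\gamma)\,\E\|w-\cP_{V_\alpha}w\|^2\le(1+\gamma)\|w\|^2 .
\end{equation}
In particular all $a_\alpha$ are finite. Every node other than $D$ has exactly one parent, so the following sum telescopes:
\begin{equation}\label{eq:telescope}
\E\|u-u^\star\|^2=a_D=\sum_{\alpha\in T}C_1^{l(\alpha)}\Big[a_\alpha-C_1\sum_{\beta\in S(\alpha)}a_\beta\Big].
\end{equation}

At a leaf, the bracket is at most $(1+\gamma)e^{\alpha,dis}(u)^2$ by \eqref{eq:sections}. At any other node,
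\begin{equation}\label{eq:sons}
\|u-\cP_{V_\alpha}u\|^2\le\sum_{\beta\in S(\alpha)}\|u-\cP_{\hU_\beta}u\|^2 .
\end{equation}
Indeed, expand $u$ in a product orthonormal basis whose factor in each $L^2_{\mu_\beta}$ extends a basis of $\hU_\beta$. The left side is the sum of the squared coefficients of the basis functions that have a factor outside some $\hU_\beta$, and the right side counts each of these at least once. Since $\cP_{\hU_\beta}u$ is a best approximation, we also have
\begin{equation}\label{eq:triangle}
\E\|u-\cP_{\hU_\beta}u\|^2\le\E\|u-\cP_{\hU_\beta}\cQ_\beta u\|^2\le2(a_\beta+b_\beta).
\end{equation}
By \eqref{eq:sections}, \eqref{eq:sons} and \eqref{eq:triangle}, the bracket is at most $C_1\sum_{\beta\in S(\alpha)}b_\beta$. Thus
\begin{equation}\label{eq:apost}
\E\|u-u^\star\|^2\le\sum_{\alpha\in T\setminus\{D\}}C_1^{l(\alpha)}b_\alpha
+\frac12\sum_{\alpha\in\cL(T)}C_1^{l(\alpha)+1}e^{\alpha,dis}(u)^2 .
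\end{equation}

Finally, write $u=v+w$, with $v$ any deterministic function of the form \eqref{eq:rank} with $r=r_\alpha$. Then $\cQ_\alpha v=\sum_k(Q_\alpha f_k)g_k$ has the same form, so $e^\alpha_{r_\alpha}(\cQ_\alpha u)\le\|\cQ_\alpha w\|$. By \eqref{eq:B} and \eqref{eq:sections},
\[
b_\alpha\le C_2\,\E\|\cQ_\alpha w\|^2\le2C_2\big(\|w\|^2+\E\|w-\cQ_\alpha w\|^2\big)\le2C_1C_2\|w\|^2 .
\]
The infimum over $v$ gives $b_\alpha\le2C_1C_2\,e^\alpha_{r_\alpha}(u)^2$, and \eqref{eq:apost} becomes \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

\begin{proof}
Use $\lambda=(1+1/L)(1+\gamma)$ in place of $C_1$ in the identity \eqref{eq:telescope}. Since $(x+y)^2\le(1+1/L)(x^2+Ly^2)$, the right side of \eqref{eq:triangle} can be replaced by $(1+1/L)(a_\beta+Lb_\beta)$. The bracket at a node that is not a leaf is then at most $\lambda L\sum_{\beta\in S(\alpha)}b_\beta$, so
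\[
\E\|u-u^\star\|^2\le L\sum_{\alpha\in T\setminus\{D\}}\lambda^{l(\alpha)}b_\alpha
+(1+\gamma)\sum_{\alpha\in\cL(T)}\lambda^{l(\alpha)}e^{\alpha,dis}(u)^2 .
\]
We conclude with $b_\alpha\le4(1+\gamma)C_2\,e^\alpha_{r_\alpha}(u)^2$ and $(1+1/L)^{l(\alpha)}\le3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Take $u=1$ on $\{-1,1\}^d$ with the uniform measure. On a finite set, every linear map is sample-based. The tree consists of the singletons and the sets $\alpha_k=\{1,\dots,k\}$. Each leaf $\{\nu\}$ with $\nu\ge2$ has rank $2$, with $V_{\{\nu\}}=\hU_{\{\nu\}}=L^2_{\mu_\nu}$ and $Q_{\{\nu\}}$ the identity. Each $\alpha_k$ with $k<d$ has rank $1$, with $\hU_{\alpha_k}=\spn\{Q_{\alpha_k}1\}$ for the maps $Q_{\alpha_k}$ defined below. The left side of \eqref{eq:B} then vanishes at every node. Let $s_k$ be the distance from $1$ to $\hU_{\alpha_k}$.

Start with $V_{\alpha_1}=\spn\{1+\varepsilon x_1\}$, where $\varepsilon>0$, and $Q_{\alpha_1}=P_{V_{\alpha_1}}$. Since $\cP_{V_{\alpha_1}}u$ depends on $x_1$ only, it is a best tree tensor network approximation of $u$. Thus $e_T(u)=s_1=\varepsilon/\sqrt{1+\varepsilon^2}$.

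For $2\le k\le d$, suppose that $\hU_{\alpha_{k-1}}=\spn\{g\}$ with $\|g\|=1$ and $s=s_{k-1}\in(0,1)$. The functions $g$ and $gx_k$ form an orthonormal basis of $V_{\alpha_k}$. With $P=P_{V_{\alpha_k}}$, we have $P1=(1,g)g$, and $h=(1-P1)/s$ is a unit vector orthogonal to $V_{\alpha_k}$. Define a projection onto $V_{\alpha_k}$ by
\[
Q_{\alpha_k}f=Pf+\sqrt\gamma\,(f,h)\,gx_k .
\]
Then $\|f-Q_{\alpha_k}f\|^2=\|f-Pf\|^2+\gamma(f-Pf,h)^2$, so \eqref{eq:A} holds, with equality for $f=1$. Moreover $(1,Q_{\alpha_k}1)=1-s^2$ and $\|Q_{\alpha_k}1\|^2=1-s^2+\gamma s^2$. For $k<d$, this gives
\[
s_k^2=1-\frac{(1-s^2)^2}{1-s^2+\gamma s^2}=s^2\,\frac{1+\gamma-s^2}{1-s^2+\gamma s^2}\in(0,1).
\]
As $\varepsilon\to0$, each ratio $s_k^2/s_{k-1}^2$ tends to $1+\gamma$. At the root, $\|u-u^\star\|^2=(1+\gamma)s_{d-1}^2$. Hence $\|u-u^\star\|^2/e_T(u)^2\to(1+\gamma)^{d-1}$.
\end{proof}

\end{document}
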